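# Running time as evidence against the model: perfect sampling for the Dirichlet-multinomial posterior in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Summary

We ask what a long run of a perfect sampler says about the model being fitted. For the Dirichlet-multinomial model, we first show that the two-step Gibbs sampler of Stein & Meng (2013) has a monotone coupling under their condition on the prior. We then study its coalescence time under independent unit exponential priors, with the number of categories fixed. Whatever the row totals, the mean coalescence time over tables generated by the model is at most polynomial in the total count. For every table, the logarithm of the expected coalescence time is at most half the deviance at any fixed parameter value, plus a logarithmic term. If the row totals lie between two and a fixed bound, the mean under any fixed parameter value is at most logarithmic in the number of rows. The first moment is critical: for every $q>1$ there are such row totals for which the $q$th moment is exponentially large, both for our sampler and for those of Stein & Meng.

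*Some key words*: Coupling from the past; Data augmentation; Deviance; E-value; Monotonicity; Pólya urn.

## 1. The model and the question

Practitioners often take trouble in computation as a sign of trouble with the model, a rule known as the folk theorem of statistical computing (Gelman et al., 2020). Perfect sampling is a natural place to examine this rule, because a perfect sampler reports its own running time. Stein & Meng (2013) built such a sampler for the Dirichlet-multinomial model and found it fast on simulated tables. We shall see that other tables make it exponentially slow. Must those tables fit badly, and are they rare enough under the model to pay for the time they take?

Existing analyses of Markov chain Monte Carlo under a true model set such data aside. Belloni & Chernozhukov (2009) and Ascolani & Zanella (2024) obtain bounds that hold with probability tending to one, from well-chosen starting distributions. The latter cover a broad class of hierarchical models, including some for categorical data. A bound in probability says nothing about the mean, and coupling from the past has to wait for the worst starting point. In this paper we control all tables and all starting points together. With the number of categories fixed, slow tables turn out to be just rare enough.

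Let $y$ be an $N\times k$ table of counts, with $k\ge2$, row totals $n_i\ge1$ and grand total $n$. Write $|x|$ for the sum of the coordinates of $x$, $\preceq$ for the coordinatewise order, and $(v)_m=v(v+1)\cdots(v+m-1)$. For $\alpha\in(0,\infty)^k$, put $\omega=|\alpha|$ and $\lambda=\alpha/\omega$. The model is

$$p(y\mid\alpha)=\prod_{i=1}^N\frac{n_i!}{(\omega)_{n_i}}\prod_{j=1}^k\frac{(\alpha_j)_{y_{ij}}}{y_{ij}!}.$$

We write $\pi(\cdot\mid y)$ for the posterior density, and $E_a$ and $\mathrm{pr}_a$ when $y$ is generated with $\alpha=a$.

## 2. A monotone coupling of the standard Gibbs sampler

Suppose that $\lambda\sim\mathrm{Dir}(\delta)$ and $\omega\sim\pi_0$ independently. The standard Gibbs sampler of Stein & Meng alternates between the independent draws

$$(z_j\mid\alpha,y)\sim\sum_{i=1}^N\sum_{m=0}^{y_{ij}-1}\mathrm{Ber}\Big(\frac{\alpha_j}{\alpha_j+m}\Big)\quad(j=1,\ldots,k)\tag{1}$$

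and a draw of $\alpha$ given $(z,y)$. In the second draw $\lambda\sim\mathrm{Dir}(\delta+z)$ and, independently, $\omega$ has density proportional to $\omega^{\sigma-1}h(\omega)$, where

$$\sigma=|\delta|+|z|,\qquad h(\omega)=\pi_0(\omega)\,\omega^{1-|\delta|}\Big/\prod_i(\omega)_{n_i}.$$

Their Property 1 says that $\pi_0(\omega)\omega^{1-|\delta|}$ is log-convex, in which case $h$ is log-convex too.

Step (1) is monotone when common uniform inputs are used. Stein & Meng's coupling of the second step is not monotone. This led them to a loose bounding chain, the vector algorithm, and then to a composite algorithm that interleaves it with componentwise updates. The obstacle disappears if the sum of the gamma variables that generate $\lambda$ is reused as the random input for $\omega$.

Let $F_\sigma$ be the distribution function of $\omega$ given $(z,y)$, let $G_\sigma$ be that of $\mathrm{Ga}(\sigma,1)$, and put $\phi_\sigma=F_\sigma^{-1}\circ G_\sigma$. Draw independent $\gamma_j\sim\mathrm{Ga}(\delta_j+z_j,1)$ by inversion and set

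$$\alpha=\gamma\,\phi_\sigma(|\gamma|)/|\gamma|.\tag{2}$$

This needs the same quantile functions as the vector algorithm.

**Theorem 1.** *If $\pi_0(\omega)\omega^{1-|\delta|}$ is log-convex, then (2) is a draw from $p(\alpha\mid z,y)$, and for fixed random inputs it is nondecreasing in $z$.*

*Proof.* The vector $\gamma/|\gamma|$ is $\mathrm{Dir}(\delta+z)$ and is independent of $|\gamma|\sim\mathrm{Ga}(\sigma,1)$, which gives the first claim. Since $\gamma$ increases with $z$, it remains to show that $\phi_\sigma(v)/v$ is nondecreasing in $v$ and under $\sigma\mapsto\sigma+1$.

For $v$ we use the crossing argument for the star order (Barlow & Proschan, 1975). Suppose that $v_1<v_2$ and $\phi_\sigma(v_1)/v_1>c>\phi_\sigma(v_2)/v_2$. The function $d(v)=F_\sigma(cv)-G_\sigma(v)$ vanishes at $0$ and $\infty$, and $d(v_1)<0<d(v_2)$. Hence $d'$ takes the signs $-,+,-$ in that order. This is impossible, because $1+d'/G_\sigma'$ is a positive multiple of the convex function $h(cv)e^v$.

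Next, $F_{\sigma+1}$ and $G_{\sigma+1}$ are the size-biased versions of $F_\sigma$ and $G_\sigma$. With $X\sim G_{\sigma+1}$, the monotonicity just proved gives

$$F_{\sigma+1}\{\phi_\sigma(v)\}=\frac{E\{1(X\le v)\phi_\sigma(X)/X\}}{E\{\phi_\sigma(X)/X\}}\le G_{\sigma+1}(v).$$

Therefore $\phi_{\sigma+1}\ge\phi_\sigma$. □

The chain on $z$ is finite and has a least state $z^{\min}$ and a greatest state $z^{\max}$. Monotone coupling from the past (Propp & Wilson, 1996) therefore returns an exact draw of $z$, and one further use of (2) returns an exact draw of $\alpha$. Let $\tau$ be the number of iterations until the copies started from $z^{\min}$ and $z^{\max}$ meet, and put $T(y)=E(\tau\mid y)$. With the usual doubling scheme, the expected number of iterations used is within a constant factor of $1+T(y)$.

From now on $\alpha_1,\ldots,\alpha_k$ have independent unit exponential priors, as in the simulations of Stein & Meng. Given $(z,y)$, the log-density of $\log\omega$ is then concave, with derivative

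$$|z|+k-\omega-NH(\omega),\qquad H(\omega)=\frac1N\sum_i\sum_{m=0}^{n_i-1}\frac{\omega}{\omega+m}.\tag{3}$$

## 3. Theoretical results: the mean running time

### 3·1. *Likelihood ratios along a line*

Let $N_l$ be the number of rows with total $l$, let $\nu_l$ be their empirical distribution, and let $p_l(\cdot\mid a)$ be the model distribution of one such row. Define

$$I_a(y)=\sum_lN_l\,\mathrm{KL}\{\nu_l,\,p_l(\cdot\mid a)\},$$

where KL is the Kullback–Leibler divergence. Then $2I_a$ is the deviance of $a$ against the saturated model in which rows of equal total share an arbitrary distribution.

A sampler can be trapped near $x$ if the likelihood dips at some point $u$ between $x$ and the true value $a$. The next lemma shows that the depth of such a dip is evidence against $a$, although $a$ appears in neither likelihood.

**Lemma 1.** *Let $a,x\in(0,\infty)^k$, $0\le s<1$ and*

$$u=(1-s)a+sx,\qquad\kappa_m=\frac{s(|x|+m)}{(1-s)(|a|+m)}.$$

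*Suppose that $0\le\epsilon\le1$ and $\epsilon\le\kappa_m$ for $0\le m<\max_in_i$; the value $\epsilon=0$ is always allowed. Then*

$$E_a\Big[\Big\{\frac{p(y\mid x)}{p(y\mid u)}\Big\}^{1+\epsilon}\Big]\le1,\qquad(1+\epsilon)\log\frac{p(y\mid x)}{p(y\mid u)}\le I_a(y)\ \text{ for every }y.$$

*Proof.* Generate each row from a Pólya urn. After $m$ draws with counts $v$, colour $j$ has probability $r_\alpha(j)=(\alpha_j+v_j)/(|\alpha|+m)$, and $r_u=(r_a+\kappa_mr_x)/(1+\kappa_m)$. Write $r_x=r_u(1+\xi)$, so that $r_a=r_u(1-\kappa_m\xi)$ and $\sum_jr_u(j)\xi(j)=0$. Since $(1+\xi)^\epsilon\le1+\epsilon\xi$,

$$(1-\kappa_m\xi)(1+\xi)^{1+\epsilon}\le\{1-(\kappa_m-\epsilon)\xi\}(1+\xi)\le1+(1-\kappa_m+\epsilon)\xi.$$

Hence $\sum_jr_a(j)\{r_x(j)/r_u(j)\}^{1+\epsilon}\le1$. The running product of the factors $(r_x/r_u)^{1+\epsilon}$ is therefore a supermartingale under $a$, which proves the first inequality.

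For the second, let $g$ be the $(1+\epsilon)$th power of the likelihood ratio of one row of total $l$. By Jensen's inequality, $\sum\nu_l\log g\le\mathrm{KL}\{\nu_l,p_l(\cdot\mid a)\}+\log E_a(g)$. The last term is nonpositive. Multiply by $N_l$ and sum. □

The one-step inequality with $\epsilon=0$ is familiar from the theory of convex models (Kleijn & van der Vaart, 2006). The Dirichlet-multinomial family is not convex, but its predictive distributions move along straight lines, and that is enough.

### 3·2. *Arbitrary row totals*

Put $\Lambda=4(n+k)$ and $B=[\Lambda^{-3},\Lambda]^k$. Any fixed parameter value lies in $B$ once $n$ is large.

**Theorem 2.** *Under independent unit exponential priors, the following hold for all $N$, $k$ and row totals.*

(a) *For every $a\in B$, $E_a(\tau)\le2e^{|a|}\Lambda^{5k+8}$.*

(b) *For every $a\in B$ and every table, $T(y)\le2e^{|a|}\Lambda^{5k+8}\exp\{I_a(y)\}$.*

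(c) *If $\alpha$ is drawn from the prior and $y$ from the model, then $E(\tau)\le\Lambda^{6k+9}$.*

Part (c) says that $\tau/\Lambda^{6k+9}$ is an e-value for the Bayesian model, that is, a nonnegative statistic with mean at most one (Vovk & Wang, 2021). Part (b) makes no assumption about the origin of the data. For fixed $k$, it says that a table whose running time is exponential in $n$ has deviance at least of order $n$ at every fixed parameter value.

The link with Lemma 1 is a canonical path argument (Diaconis & Stroock, 1991; Yuen, 2000), in which every path is a straight line to $a$.

**Lemma 2.** *For $a\in B$, let $R_a(y)$ be the average of $\pi(x\mid y)/\pi(u\mid y)$, where $u=(1-s)a+sx$ and $(x,s)$ is uniform on $B\times[0,1)$. Then $T(y)\le\Lambda^{5k+8}\{1+R_a(y)\}$.*

*Proof.* We first show that

$$\mathrm{pr}(\alpha\in B\mid z,y)\ge1/2\quad\text{for all }z.\tag{4}$$

Let $n'=n+k$ and recall that $N\le|z|\le n$. Comparison of density ratios shows that $\omega$ is stochastically smaller than $\mathrm{Ga}(n',1)$ and larger than an exponential variable of rate $n'$. Likewise each $\lambda_j$ is stochastically larger than $\mathrm{Be}(1,n')$. So the events $\omega>4n'$, $\omega<1/(8n')$ and $\min_j\lambda_j<1/(8n'^2)$ have probabilities at most $1/4$, $1/8$ and $1/8$. This gives (4).

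For a function $f(z)$, let $\bar f(\alpha)$ and $V(\alpha)$ be its mean and variance under (1). The chain on $z$ is reversible, has nonnegative spectrum, and has Dirichlet form $\mathcal E=\int V(\alpha)\pi(\alpha\mid y)\,d\alpha$ (Liu et al., 1994). By (4),

$$\mathrm{var}(f\mid y)\le2E[\{f-\bar f(a)\}^21(\alpha\in B)\mid y]\le2\mathcal E+2\int_B\{\bar f(x)-\bar f(a)\}^2\pi(x\mid y)\,dx.\tag{5}$$

Under (1), $\partial\bar f/\partial\alpha_j=\mathrm{cov}(f,z_j)/\alpha_j$, the $z_j$ are independent, and $\mathrm{var}(z_j)\le\alpha_j\sum_iy_{ij}$. For $x\in B$, the Cauchy–Schwarz inequality therefore gives

$$\{\bar f(x)-\bar f(a)\}^2\le\int_0^1V(u)\sum_{i,j}\frac{y_{ij}(x_j-a_j)^2}{u_j}\,ds\le\frac{\Lambda^6}4\int_0^1V(u)\,ds.\tag{6}$$

Write $V(u)=\frac12\sum_{z,z'}\{f(z)-f(z')\}^2p(z\mid u,y)p(z'\mid u,y)$. Then $V(u)\pi(u\mid y)$ is a polynomial of degree at most $2n$ with nonnegative coefficients, multiplied by

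$$e^{-|u|}\Big/\Big\{\prod_i(|u|)_{n_i}\prod_{i,j}(u_j)_{y_{ij}}\Big\},$$

which decreases in each coordinate. On the box $\prod_j[\{1-1/(4n)\}u_j,\,u_j]$, the product is thus at least half its value at $u$. For $u\in B$ this box has volume at least $\Lambda^{-4k}$, so

$$V(u)\,\pi(u\mid y)\le2\Lambda^{4k}\mathcal E.\tag{7}$$

Since $B$ has volume at most $\Lambda^k$, (5)–(7) show that the inverse spectral gap satisfies $t_{\rm rel}\le2+\Lambda^{5k+6}R_a(y)$.

For $\alpha\in B$, each outcome of a nondegenerate Bernoulli variable in (1) has probability at least $\Lambda^{-5}$. There are fewer than $n$ such variables, so (4) gives $p(z\mid y)\ge\Lambda^{-5n}$ for every state. As in Propp & Wilson (1996), $\mathrm{pr}(\tau>t\mid y)$ is at most the expected difference in $|z|$ between the upper and lower chains. This is at most $n$ times the total variation distance between their laws. The spectral bound on that distance gives

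$$\mathrm{pr}(\tau>t\mid y)\le n\Lambda^{5n/2}e^{-t/t_{\rm rel}}\le\Lambda^{3n}e^{-t/t_{\rm rel}}.$$

Thus $T(y)\le1+(1+3n\log\Lambda)t_{\rm rel}\le\Lambda^2t_{\rm rel}$. □

*Proof of Theorem* 2. The ratio of the prior densities at $x$ and $u$ is $e^{|u|-|x|}\le e^{|a|}$. Lemma 1 with $\epsilon=0$ gives $E_a(R_a)\le e^{|a|}$ and $R_a\le\exp(|a|+I_a)$, so (a) and (b) follow from Lemma 2. For (c), use (4) and then (a):

$$E(\tau)\le2E\{T(y)1(\alpha\in B)\}=2\int_Be^{-|a|}E_a(\tau)\,da\le4\Lambda^{6k+8}.\qquad\square$$

### 3·3. *Bounded row totals*

When the row totals are bounded, the polynomial can be replaced by a logarithm.

**Theorem 3.** *Fix $k$, $a\in(0,\infty)^k$ and $\bar n$. Under independent unit exponential priors there is a constant $C$ such that $E_a(\tau)\le C\log N$ whenever $N\ge2$ and $2\le n_i\le\bar n$ for all $i$.*

The proof uses two lemmas, which are proved in the Appendix under the assumptions of Theorem 3.

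**Lemma 3.** *For every $\eta>0$ there is $c>0$ such that, for large $N$, $I_a(y)\ge\eta N$ implies $T(y)\le\exp\{I_a(y)-cN\}$.*

**Lemma 4.** *There are $\eta>0$ and $C$ such that, for large $N$, $I_a(y)\le\eta N$ implies $T(y)\le C\log N$.*

*Proof of Theorem* 3. Take $\eta$ from Lemma 4. Tables with $I_a\le\eta N$ contribute at most $C\log N$ to the mean. The collection $(\nu_l)$ takes polynomially many values, each with probability at most $e^{-I_a}$ (Cover & Thomas, 2006, § 11.1). By Lemma 3, the remaining tables therefore contribute at most a polynomial in $N$ times $e^{-cN}$. Small values of $N$ involve only finitely many tables. □

## 4. An illustration: slow tables

Suppose that many short rows show the overdispersion predicted by the model, while a smaller number of long rows happen to look multinomial. The long rows then create a trap at large $\omega$. Its depth can be made almost equal to minus the logarithm of the probability of the coincidence.

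**Theorem 4.** *Fix $k\ge2$, $a\in(0,\infty)^k$ and $0<\epsilon<1$, and use independent unit exponential priors. There are $b>0$, an integer $L$, and a sequence of designs with $N\to\infty$ and every $n_i\in\{2,L\}$, each having a set $\mathcal Y$ of tables such that $\mathrm{pr}_a(\mathcal Y)\ge e^{-bN}$ and*

$$I_a(y)\le bN,\qquad\mathrm{pr}\{\tau>e^{(1-\epsilon)bN}\mid y\}\ge1/2\qquad(y\in\mathcal Y).$$

*The same holds if $\tau$ is the coalescence time of the vector algorithm of Stein & Meng, or of their composite algorithm with any block size.*

Given $q>1$, choose $\epsilon$ with $q(1-\epsilon)>1$. Then $E_a(\tau^q)$ grows exponentially in $N$. In particular, by Theorem 3, our sampler can have logarithmic mean and exponential variance on the same designs. Theorem 4 also shows that the coefficient of $I_a$ in Theorem 2(b) cannot be reduced.

*Proof.* We first bound the flow across a cut. Given $w\ge1$, choose $\omega_1\in[w,2w]$ so that $K_1=NH(\omega_1)+\omega_1-k$ is an integer plus $1/2$. Let $S=\{|z|<K_1\}$, and let $D$ be the event that exactly one of $|z|<K_1$ and $\omega<\omega_1$ holds. On $S$, the derivative (3) is at most $-1/2$ for $\omega\ge\omega_1$. Off $S$, it is at least $1/2$ for $\omega\le\omega_1$. Integrating these tails and averaging over $z$ gives

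$$\mathrm{pr}(D\mid y)\le2\omega_1\pi(\omega_1\mid y),\tag{8}$$

where $\pi(\omega_1\mid y)$ is the marginal posterior density of $\omega$.

Each of the samplers is built on Gibbs updates of parts of $\alpha$ or parts of $z$, with at most $k$ of the second kind per iteration. Only the second kind can enter or leave $S$. Since such an update fixes $\omega$, it can do so only if $D$ holds just before or just after it. Start two copies from the posterior conditioned on $S$ and on $S^{\rm c}$. One of them must cross before the sampler coalesces. By stationarity, allowing one iteration for initialization,

$$\mathrm{pr}(\tau\le t\mid y)\le\frac{4k(t+1)\,\mathrm{pr}(D\mid y)}{\min\{\mathrm{pr}(S\mid y),\mathrm{pr}(S^{\rm c}\mid y)\}}.\tag{9}$$

We now choose the design. Let $\lambda^0=a/|a|$ and $\zeta=\epsilon/9$. Put $d(\alpha)=\mathrm{KL}\{p_2(\cdot\mid a),p_2(\cdot\mid\alpha)\}$. The divergence from $p_2(\cdot\mid a)$ to a multinomial distribution is smallest at the probability vector $\lambda^0$, where it has a value $d_\infty>0$. By compactness of the simplex and lower semicontinuity, there is $w>\max(1,|a|)$ such that

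$$d(\alpha)\ge(1-\zeta)d_\infty\quad(|\alpha|\ge w),\qquad d(\omega\lambda^0)\le(1+\zeta)d_\infty\quad(\omega\ge w).\tag{10}$$

Call a row of total $L$ central if $\max_j|y_{ij}-L\lambda_j^0|\le L^{1/2}$. Put $\rho=\frac12(k-1)\log L$ and $x=L^2\lambda^0$. As $L\to\infty$, Stirling's formula gives, uniformly over central rows and over $w\le|\alpha|\le2w$,

$$\log p_L(y_i\mid a)=-2\rho+O(1),\quad\log p_L(y_i\mid\alpha)\le-2\rho+O(1),\quad\log p_L(y_i\mid x)=-\rho+O(1).\tag{11}$$

The middle bound uses the boundedness of $1/\Gamma(\alpha_j)$. The last holds because $p_L(\cdot\mid x)$ is within a constant factor of a multinomial distribution. There are $e^{\rho+O(1)}$ central rows, so under $a$ a row is central with probability $e^{-\rho'}$, where $\rho'=\rho+O(1)$.

Fix a large $L$ and put $A=\lceil2\rho/d_\infty\rceil$. Take $M$ rows of total $L$ and $AM$ rows of total 2, and let $M\to\infty$. Let $\mathcal Y$ consist of the tables in which all long rows are central, $\nu_2$ is entrywise within $M^{-1/3}$ of $p_2(\cdot\mid a)$, and $\nu_L$ is equally close to $p_L(\cdot\mid a)$ conditioned on being central. Then $\mathrm{pr}_a(\mathcal Y)=\{1-o(1)\}e^{-\rho'M}$, and $I_a=\{\rho'+o(1)\}M$ on $\mathcal Y$. The first two assertions follow with $bN=(1+\zeta)\rho M$.

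Let $y\in\mathcal Y$ and $w\le|\alpha|\le2w$. Every term of the negative log-likelihood of the short rows is nonnegative, so replacing $\nu_2$ by $p_2(\cdot\mid a)$ changes it by a factor $1+o(1)$, uniformly in the parameter. Hence (10) and (11) give, for large $L$ and then large $M$,

$$\frac1M\log\frac{p(y\mid a)}{p(y\mid\alpha)}\ge(1-2\zeta)Ad_\infty-O(1)\ge\rho,$$

$$\frac1M\log\frac{p(y\mid x)}{p(y\mid\alpha)}\ge\rho-3\zeta Ad_\infty-O(1)\ge(1-7\zeta)\rho.$$

The log-likelihood varies by a bounded amount within distance $1/M$ of $a$ and of $x$. By (8), the posterior probabilities of $\omega<\omega_1$ and of $\omega>\omega_1$ are each at least a constant times $M^{-k}e^{(1-7\zeta)\rho M}\mathrm{pr}(D\mid y)$. They differ from those of $S$ and $S^{\rm c}$ by at most $\mathrm{pr}(D\mid y)$. So (9) tends to zero at $t=e^{(1-8\zeta)\rho M}$. This suffices, because $1-8\zeta\ge(1-\epsilon)(1+\zeta)$. □

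## 5. Concluding remarks

The supermartingale in Lemma 1 remains valid if the row receiving each observation is chosen in the light of earlier observations. Parts (a) and (c) of Theorem 2 therefore also hold for adaptive designs with fixed $n$. The same supermartingale exists when each row's Dirichlet parameter is an affine function of regression coefficients, which suggests a route to models with covariates.

Our results have limits. Running time is counted in iterations, and the upper bounds concern the sampler of § 2, not the composite algorithm. The constants in Theorem 2 are too large to calibrate a practical test. The degree of the polynomial grows with $k$, and we do not know whether Theorem 2(c) holds with a bound polynomial in both $n$ and $k$. Finally, Theorem 4 concerns these Gibbs updates and not the posterior itself. Catalano & Del Sole (2025) give an exact sampler without Markov chains for a closely related nonparametric model.

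## Appendix

Throughout, $c$ and $C$ are positive constants that depend only on $a$ and $\bar n$ and may change from line to line.

*Proof of Lemma* 3. Let $\ell(\alpha)=\log p(y\mid\alpha)-|\alpha|$, and fix a small $\epsilon>0$ depending on $\eta$. We have

$$|x|+I_x=|a|+I_a-\{\ell(x)-\ell(a)\}.$$

If $\ell(x)\ge\ell(a)+\epsilon N$ for some $x\in B$, the result follows from Theorem 2(b) applied at $x$. So assume that $\ell\le\ell(a)+\epsilon N$ on $B$.

Replacing $a$ by $a/2$ multiplies the probability of a row with a single colour by at least $1+c$, and that of any row by at least $c$. For small $\epsilon$, our assumption therefore forces at least $\beta N$ rows to contain two or more colours, where $\beta>0$ does not depend on $\epsilon$.

By Lemma 2, it suffices to show that $I_a-\{\ell(x)-\ell(u)\}$ is at least a positive multiple of $N$, uniformly in $x\in B$ and $s$. There are three cases.

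(i) Suppose that $\kappa_0\ge\epsilon^2$. Then $\kappa_m\ge\kappa_0|a|/(|a|+\bar n)\ge c\epsilon^2$ for all $m<\bar n$. Lemma 1 gives $\ell(x)-\ell(u)\le|a|+I_a/(1+c\epsilon^2)$.

(ii) Suppose that $\kappa_0<\epsilon^2$ and $s\le\epsilon$. Then $u$ is within $2\epsilon|a|$ of $a$. So $\ell(u)\ge\ell(a)-C\epsilon N$, and $\ell(x)-\ell(u)\le C\epsilon N\le\eta N/2$.

(iii) Suppose that $\kappa_0<\epsilon^2$ and $s>\epsilon$. Then $|x|\le\epsilon|u|$, $|u|\le2|a|$ and $u_j\ge c|u|$ for all $j$. Hence every ratio $r_x(j)/r_u(j)$ is at most $C$. It is at most $C\epsilon$ when a new colour appears after the first draw of a row. Thus $\ell(x)-\ell(u)\le CN+\beta N\log\epsilon\le0$.

Since $I_a\ge\eta N$, each case gives the required bound. □

*Proof of Lemma* 4. We construct a deterministic map that contracts along the ray through $a$, show that the extreme chains follow it, and then show that they meet.

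*Step* 1. Let $NH_j(\alpha_j)$ be the mean of $z_j$ in (1), and put $\bar H_j=E_a(H_j)$. We extend (1) to $\alpha_j=0$ by continuity, so that $\alpha=0$ produces $z^{\min}$. Define

$$Q_j(\alpha)=\bar H_j(\alpha_j)\frac{w}{H(w)},\qquad\text{where }H(w)=\sum_j\bar H_j(\alpha_j).$$

Both $H(w)$ and $w/H(w)$ are increasing, $1\le H\le\bar n$, and

$$c(1+w)^{-2}\le H'(w)\le C(1+w)^{-2}.\tag{A1}$$

So $Q$ is increasing. Also $Q(0)\succeq ca$, because $\sum_j\bar H_j(0)\ge1+c$.

Let $Y_m$ count colour $j$ in the first $m$ draws of a row, and put $\lambda^0=a/|a|$, so that $E_a(Y_m)=m\lambda_j^0$. For $\theta>0$, draw $m+1$ contributes

$$E_a\Big(\frac{a_j+Y_m}{|a|+m}\,\frac{\theta a_j}{\theta a_j+Y_m}\Big)$$

to $N\bar H_j(\theta a_j)$. Replacing $Y_m$ by its mean turns this into $\lambda_j^0\theta|a|/(\theta|a|+m)$. Therefore

$$\lambda_j^0H(\theta|a|)-\bar H_j(\theta a_j)=\frac1N\sum_i\sum_{m<n_i}\frac{\theta(\theta-1)a_j^2}{|a|+m}\Big\{E_a\Big(\frac1{\theta a_j+Y_m}\Big)-\frac1{\theta a_j+m\lambda_j^0}\Big\}.\tag{A2}$$

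By convexity the expression in braces is nonnegative, and for $m=1$ it is at least $c(1+\theta)^{-3}$. We claim that

$$Q(\theta a)\preceq\{\theta-c(\theta-1)\}a\quad(\theta\ge1),\qquad Q(\theta a)\succeq\{\theta+c(1-\theta)\}a\quad(0\le\theta\le1).\tag{A3}$$

For $\theta\ge1$, (A2) gives $w\le\theta|a|$, and hence $Q_j(\theta a)\le\bar H_j(\theta a_j)\,\theta|a|/H(\theta|a|)$. For $\theta\le1$ both inequalities reverse. A second use of (A2) gives (A3) on compact subsets of $(0,\infty)$. Near zero, use $Q(0)\succeq ca$. For large $\theta$, (A2) gives $H(\theta|a|)-H(w)\ge c/\theta$. By (A1), $w\le(1-c)\theta|a|$, and so $Q_j(\theta a)\le(1-c)(1+C/\theta)\theta a_j$. This proves (A3).

In particular $Q(a)=a$, and the Jacobian $J$ of $Q$ at $a$ is nonnegative and satisfies $Ja\preceq(1-c)a$.

*Step* 2. Fix a small $\epsilon$, then a small $\eta\le\epsilon^2$, and let $N$ be large. Let $\alpha'$ result from applying (1) and (2) to $\theta a$. We claim that, for any fixed $C_0$, each of

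$$\alpha'\preceq(1+\epsilon)Q(\theta a)\quad(1\le\theta\le C_0N^{1/2}),\qquad\alpha'\succeq(1-\epsilon)Q(\theta a)\quad(0\le\theta\le1)\tag{A4}$$

holds with probability $1-O(N^{-1/2})$.

By Pinsker's inequality, the average over rows of any $[0,1]$-valued function of a row is within $\eta^{1/2}$ of its expectation under $a$. The mean of $z_j$ is therefore $1+O(\eta^{1/2})$ times $N\bar H_j(\theta a_j)\ge cN$. Each row contributes at most $C/(1+\theta)$ to the mean of $n-|z|$, and at least $c/(1+\theta)$ in expectation. So this mean is $1+O(\eta^{1/2})$ times $n-NH(w)\ge cN/(1+\theta)$.

Both $z_j$ and $n-|z|$ are sums of independent Bernoulli variables. By Chebyshev's inequality they satisfy the same relative bounds as their means, with probability $1-O(N^{-1/2})$. Since $w\ge c$, (A1) then gives $\hat w=H^{-1}(|z|/N)=w\{1+O(\eta^{1/2})\}$. Chebyshev's inequality also gives $\lambda_j'=(z_j/|z|)\{1+O(\eta^{1/2})\}$ with probability $1-O(N^{-1})$.

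By (A1), the derivative (3) is below a negative multiple of $N^{1/2}$ for $\omega\ge(1+\eta^{1/2})\hat w$. Hence $\omega'$ exceeds $(1+\eta^{1/2})^2\hat w$ with probability exponentially small in $N^{1/2}$. If $\theta\le1$, then $\hat w$ is bounded, and (3) exceeds a positive multiple of $N$ for $\omega\le(1-\eta^{1/2})\hat w$. This controls the lower tail and proves (A4).

At $z^{\max}$, the derivative (3) is at most $k-\omega+CN/\omega$. So the first parameter value of the upper chain is below $C_0N^{1/2}a$ with probability $1-o(1)$, for a suitable $C_0$. The lower chain starts from $\theta=0$. Iterate (A3) and (A4), using Theorem 1. For some $C_1$ and any fixed $C_2>C_1$, with probability $1-o(1)$ both chains satisfy

$$\alpha=a+O(\epsilon),\qquad z/N=\lambda^0H(|a|)+O(\epsilon)\tag{A5}$$

at all times between $C_1\log N$ and $C_2\log N$.

*Step* 3. Consider two ordered states in the region (A5). After (1), their expected difference in $z_j$ is $N\{H_j(\tilde\alpha_j)-H_j(\alpha_j)\}$, and $H_j'=\bar H_j'(a_j)+O(\epsilon)$ in this region.

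For (2), let $\mu(K)=E(\omega\mid|z|=K,y)$. Then

$$E(\alpha_j\mid z,y)=\frac{1+z_j}{k+|z|}\,\mu(|z|),\qquad\mu(K+1)-\mu(K)=\frac{\mathrm{var}(\omega\mid|z|=K,y)}{\mu(K)}.$$

By (3), the concave log-density of $\log\omega$ has its mode at $\log|a|+O(\epsilon)$ and has second derivative $-\omega-N\omega H'(\omega)$. Laplace's method gives, for large $N$,

$$\mu(K)=|a|+O(\epsilon),\qquad N\{\mu(K+1)-\mu(K)\}=1/H'(|a|)+O(\epsilon).$$

Thus $N$ times each unit increment of $E(\alpha\mid z,y)$ is within $O(\epsilon)$ of the corresponding partial derivative of $v\mapsto vH^{-1}(|v|)/|v|$ at $v=\lambda^0H(|a|)$. The composition of this map with $(\bar H_1,\ldots,\bar H_k)$ is $Q$.

Let $\Delta_t$ be the expected difference between the upper and lower parameter vectors at time $t$, on the event that (A5) held at all earlier updates since time $C_1\log N$. All differences are nonnegative, so

$$\Delta_{t+1}\preceq(J+C\epsilon\,11^{\rm T})\Delta_t.$$

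For small $\epsilon$, this nonnegative matrix maps $a$ below $(1-c)a$. After $O(\log N)$ further iterations we therefore have $|\Delta_t|\le N^{-2}$. The next values of $z$ in the two chains then differ with probability at most $CN|\Delta_t|+o(1)=o(1)$.

Hence $\mathrm{pr}(\tau\le C\log N\mid y)\ge1/2$. Disjoint blocks of this length use independent inputs, and coalescence of the extreme states within any one block forces coalescence of all copies. So $T(y)\le2C\log N$. □
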